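# One Hidden Layer Functional Perceptrons on Shifted Shapes: An Exponential Lower Bound for the Quadratic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how many hidden neurons a Functional Multi-Layer Perceptron (FMLP) needs to discriminate between two randomly shifted shapes. We construct two sums of $r$ sinusoids, observed at $m$ random points with Gaussian noise of fixed positive variance. They are either low frequency functions of $r-1$ variables or curves with widely spaced frequencies. When $m/r^2\to\infty$ and $\log m=o(r)$, the smallest one hidden layer network with quadratic cost below a fixed level in $(0,1)$ has $2^{r+o(r)}$ neurons. The lower bound covers the direct and the projection based approaches, all locally bounded activation functions and weights of any size. With two hidden layers, polynomially many neurons are enough. For noiseless inputs whose $r$ phases are all free, we show that approximating a non constant function of the sum of the phases takes at least $(3/2)^{r-o(r)}$ neurons in one hidden layer.

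## 1 Introduction

Functional data are often recorded with an unknown time origin. The class of such a function depends on its shape and not on its position, and a classifier has to build this invariance from its own neurons.

Conan-Guez and Rossi [3] test their projection based FMLP on a problem of this kind. Two sinusoids are shifted at random, measured at 25 random points and corrupted by Gaussian noise. Three hidden neurons give good results. The authors also prove universal approximation, and they expect the direct approach, which can use nonlinear models of the weight functions, to save parameters when the inputs have many variables. Their later papers [11,12] develop approximation and consistency results, but give no lower bound on the number of neurons.

We keep this experimental protocol and change the two shapes. With $r$ sinusoids in each shape, a projection on $2r$ base functions represents the inputs exactly. Nevertheless, if $m$ is polynomial in $r$ and $m\gg r^2$, reaching a small quadratic cost takes $2^r$ hidden neurons, up to polynomial factors. No choice of base, of activation function or of weight representation improves the exponent.

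The closest earlier results are lower bounds for numerical networks with one hidden layer:

- Eldan and Shamir [5] and Venturi et al. [14] allow arbitrary weights, but rely on heavy tailed input distributions.
- Martens et al. [10], Daniely [4] and Safran et al. [13] work on bounded domains, but restrict the size of the weights.
- Lin, Tegmark and Rolnick [7] show that a product of $r$ numbers takes $2^r$ neurons. Their lower bound matches Taylor expansions and does not apply at a fixed error level.

Our bounds hold at a fixed error level and with unrestricted weights, for inputs that are bounded or bounded plus Gaussian noise. Allowing large weights matters here, because the networks that attain the exponent rely on cancellations between large output weights.

Several ideas come from earlier work. Polynomial components of ridge functions are used in [8,9], and the inner product modulo 2 is the hard function of [10,13]. Zweig and Bruna [15] use rank arguments on a torus for symmetric networks with analytic activations. Our noiseless bound adapts the shifted partial derivatives of Kayal [6]. Finally, the invariants that we use govern the sample complexity of multi-reference alignment [1].

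We first describe the networks, the shapes and the measurements. We then prove the lower bound, a matching upper bound and the noiseless bound. We finish with the effect of a second hidden layer.

## 2 Functional MLP and Shifted Shapes

### 2.1 Functional MLP

Inputs are real functions on $[0,1)^D$, with addition modulo 1 and uniform measure $\mu$. A one hidden layer FMLP with $k\ge1$ neurons and linear output computes

$$H(g)=a_0+\sum_{l=1}^k a_l\,T\Big(b_l+\int w_l\,g\,d\mu\Big).\tag{1}$$

Our lower bounds use only the linearity of the integrals. A *ridge sum of size $k$* on a real Euclidean space is a function

$$v\mapsto\sum_{l=1}^k\varphi_l(\langle c_l,v\rangle),$$

where the vectors $c_l$ are arbitrary and the *profiles* $\varphi_l$ are locally bounded Borel functions from $\mathbb R$ to $\mathbb R$. Thresholds and output weights are absorbed in the profiles. We identify $\mathbb C^r$ with $\mathbb R^{2r}$. In all our constructions, $T$ is the logistic function.

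### 2.2 Two Shapes

Let $r\ge3$. We choose frequencies $\omega_1,\dots,\omega_{r-1}\in\mathbb Z^D$ in one of two ways.

- **Cube setting:** $D=r-1$ and $\omega_j$ is the $j$-th unit vector.
- **Curve setting:** $D=1$ and $\omega_j=Q^{j-1}$, for an integer $Q\ge2$.

In both settings, $\omega_r=-(\omega_1+\dots+\omega_{r-1})$. The $2r$ frequencies $\pm\omega_j$ are distinct. For $z\in\mathbb C^r$, let

$$u_z(x)=\frac1{\sqrt r}\sum_{j=1}^r\operatorname{Re}\big(z_je^{2\pi i\,\omega_j\cdot x}\big),\qquad \chi(z)=z_1\cdots z_r .$$

The two shapes are $f_{1}=u_{(1,\dots,1,1)}$ and $f_{-1}=u_{(1,\dots,1,-1)}$. Like the sinusoids of [3], they have squared norm $1/2$.

A shift by $d$ multiplies $z_j$ by $e^{-2\pi i\,\omega_j\cdot d}$. As the frequencies sum to zero, it leaves $\chi(z)$ unchanged. Hence $\chi=1$ on all shifts of $f_1$ and $\chi=-1$ on all shifts of $f_{-1}$.

## 3 Practical Implementation

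### 3.1 Measurements

Fix $\sigma>0$. We draw independently a uniform label $Y\in\{-1,1\}$, a uniform shift $d$, uniform points $X=(X_1,\dots,X_m)$ and a standard Gaussian vector $\xi\in\mathbb R^m$. We observe $X$ and

$$V_t=f_Y(X_t-d)+\sigma\xi_t,\qquad t=1,\dots,m.$$

Define $Z$ by $f_Y(\cdot-d)=u_Z$, so that $\chi(Z)=Y$. Then $V=AZ+\sigma\xi$, where $Az=(u_z(X_t))_{t\le m}$ is real linear in $z$. Since $|u_z(x)|\le|z|$, we have for every $X$

$$|Az|\le\sqrt m\,|z|.\tag{2}$$

### 3.2 Direct and Projection Based Networks

The direct approach replaces $\int w_lg\,d\mu$ by $\frac1m\sum_tw_l(X_t)V_t$. The projection based approach replaces $g$ by its least squares fit on a truncated base (of minimal norm if it is not unique). In both cases, once $X$ is fixed, each neuron receives a linear form of $V$.

We therefore call *sampled network of size $k$* any measurable function $H(X,V)$ which is, for each $X$, a ridge sum of size $k$ in $V$. This includes both approaches, with any bases and any weight functions. The quadratic cost is

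$$\lambda(H)=E\big(Y-H(X,V)\big)^2 .$$

The null network has cost 1.

### 3.3 The Projection Used in the Constructions

For the upper bounds, we project on the $2r$ orthonormal functions $\sqrt2\cos(2\pi\omega_j\cdot x)$ and $-\sqrt2\sin(2\pi\omega_j\cdot x)$. Let $\phi(x)$ be the vector of their values, and let $\Gamma=\frac1m\sum_t\phi(X_t)\phi(X_t)^\top$. As $|\phi(x)|^2=2r$, the Frobenius norm satisfies $E\|\Gamma-I\|_F^2\le4r^2/m$. The event

$$\mathcal G=\{\|\Gamma-I\|_F\le1/2\}$$

has therefore probability at least $1-16r^2/m$.

On $\mathcal G$, we write the least squares fit as $u_{\widehat Z}$. Outside $\mathcal G$, we set $\widehat Z=0$, a safeguard used in [2]. Every real linear form of $\widehat Z$ equals $\int w\,u_{\widehat Z}\,d\mu$ for some $w$ in the span of the base.

Given $(X,Z)$, on $\mathcal G$, the error $\widehat Z-Z$ is a centered Gaussian vector with covariance

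$$\frac{2r\sigma^2}{m}\,\Gamma^{-1}\preceq \nu I,\qquad \nu=\frac{4r\sigma^2}{m}.\tag{3}$$

## 4 Theoretical Results

### 4.1 Lower Bound

**Theorem 1.** *Let $r\ge3$, $m\ge1$ and $\sigma>0$. Every sampled network of size $k$ satisfies*

$$\lambda(H)\ \ge\ 1-48\,r\Big(1+\frac m{\sigma^2}\Big)\frac{k}{2^r}-4e^{-r}-\eta,$$

*where $\eta=0$ in the cube setting and $\eta=4\pi^2r^2m/(\sigma^2Q^2)$ in the curve setting. The same bound holds conditionally on any value of $X$.*

The proof has two steps. The first lemma shows that averaging over the noise turns a network into one with polynomial profiles, up to a small error. This error depends on the output of the whole network and not on the individual neurons, which is why the weights need no bound.

**Lemma 1.** *Let $H$ be a ridge sum of size $k$ on $\mathbb R^m$, with $M^2=EH(v_0+\sigma\xi)^2<\infty$ for some $v_0$. Then $h(v)=EH(v+\sigma\xi)$ is defined for all $v$. For each integer $N\ge1$, there is a ridge sum $P$ of size $k$, whose profiles are polynomials of degree less than $N$, such that for all $v$*

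$$|h(v)-P(v)|^2\le M^2\exp\big(3|v-v_0|^2/\sigma^2-N\big).$$

*Proof.* After an affine change of variables, $v_0=0$ and $\sigma=1$. Let $\gamma$ be the standard Gaussian density and let $L_v(x)=\gamma(x-v)/\gamma(x)$. Then $EL_v(\xi)^2=e^{|v|^2}$, so $h(v)=E[H(\xi)L_v(\xi)]$ is well defined.

The Hermite expansion of $L_v$ is $\sum_{j\ge0}L_{v,j}$, with

$$L_{v,j}=\frac{(-\langle v,\partial\rangle)^j\gamma}{j!\,\gamma}.$$

Its terms are orthogonal in $L^2(\gamma)$ and have squared norms $|v|^{2j}/j!$. Put $h_j(v)=E[H(\xi)L_{v,j}(\xi)]$ and $P=\sum_{j<N}h_j$. By the Cauchy–Schwarz inequality,

$$|h(v)-P(v)|^2\le M^2\sum_{j\ge N}\frac{|v|^{2j}}{j!}\le M^2e^{-N}\sum_{j\ge0}\frac{(3|v|^2)^j}{j!}.$$

This is the announced bound. It remains to show that, for $j\ge1$, $h_j$ is a linear combination of the functions $\langle c_l,v\rangle^j$.

Let $q$ be a homogeneous polynomial of degree $j$ which vanishes at $c_1,\dots,c_k$. For a smooth profile,

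$$q(\partial)\,\varphi(\langle c_l,\cdot\rangle)=q(c_l)\,\varphi^{(j)}(\langle c_l,\cdot\rangle)=0.$$

By local $L^1$ approximation, $q(\partial)H=0$ in the sense of distributions. We test this identity against $\gamma(x)\psi(x/R)$, where $\psi$ is smooth, compactly supported and equal to 1 near 0. The product of $H$ with any polynomial is integrable for $\gamma$. Letting $R\to\infty$, dominated convergence gives $\int H\,q(-\partial)\gamma=0$.

On homogeneous polynomials of degree $j$, the linear form $q\mapsto\int H\,q(-\partial)\gamma$ thus vanishes on the common kernel of the evaluations $q\mapsto q(c_l)$. It is therefore a linear combination of them. Taking $q=\langle v,\cdot\rangle^j$ ends the proof. ∎

The second step finds a Hadamard matrix among the shifts. Let $\Sigma$ be the compact group of the $z\in\mathbb C^r$ such that $|z_j|=1$ for all $j$ and $\chi(z)=\pm1$.

**Lemma 2.** *Let $Z'$ be uniform on $\Sigma$. If $P$ is a ridge sum of size $k$ on $\mathbb C^r$ with polynomial profiles of degree less than $N$, then*

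$$E\big(\chi(Z')-P(Z')\big)^2\ge1-kN\,2^{2-r}.$$

*Proof.* Let $r'$ be the largest odd integer not exceeding $r$. Let $\mathcal E$ be the family of subsets of $\{1,\dots,r'\}$ of even size. It has $L=2^{r'-1}\ge2^{r-2}$ elements. Write $\epsilon_j(I)=-1$ if $j\in I$ and $\epsilon_j(I)=1$ otherwise. For $z\in\Sigma$ and $I,J\in\mathcal E$, define

$$z^{I,J}_j=z_j\Big(\epsilon_j(I)\frac{1+i}2+\epsilon_j(J)\frac{1-i}2\Big).$$

The bracket equals $1$, $-i$, $i$ or $-1$, according to whether $j$ lies in neither set, in $I$ only, in $J$ only or in both. Hence

$$\chi(z^{I,J})=\chi(z)\,(-i)^{|I|}\,i^{|J|}\,(-1)^{|I\cap J|}\in\{-1,1\}.$$

In particular, $z\mapsto z^{I,J}$ is a translation of $\Sigma$ and preserves the uniform measure.

The matrix $S=(\chi(z^{I,J}))_{I,J}$ has orthogonal rows. Indeed, if $I\ne I'$, the set $I\triangle I'$ is non empty and has even size, so it is a proper subset of $\{1,\dots,r'\}$. Some pair $J_0$ meets it in exactly one point, and $J\mapsto J\triangle J_0$ changes the sign of $S_{I,J}S_{I',J}$. All singular values of $S$ are therefore equal to $\sqrt L$.

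On the other hand, $z^{I,J}$ is the sum of a vector that depends on $I$ and a vector that depends on $J$. Each term of $P$ thus gives a matrix $(\varphi(\alpha_I+\beta_J))_{I,J}$. Expanding in powers of $\alpha_I$ shows that its rank is at most $N$. So $(P(z^{I,J}))_{I,J}$ has rank at most $kN$, and the Eckart–Young theorem gives

$$\sum_{I,J}\big(\chi(z^{I,J})-P(z^{I,J})\big)^2\ge(L-kN)L .$$

We divide by $L^2$ and average over $z$. ∎

*Proof of Theorem 1.* We first couple $Z$ with a uniform element $Z'$ of $\Sigma$, independently of $(X,\xi)$, so that

$$\chi(Z')=Y,\qquad m|Z-Z'|^2/\sigma^2\le\eta.\tag{4}$$

In the cube setting, we take $Z'=Z$. In the curve setting, let $d_1,d_2,\dots$ be the digits of $d$ in base $Q$, and let $U_j$ be new independent uniform variables on $[0,1)$. Put $Z'_j=e^{-2\pi i(d_j+U_j)/Q}$ for $j<r$, and determine $Z'_r$ by $\chi(Z')=Y$. Then $Z'$ is uniform on $\Sigma$. Moreover, $|Z_j-Z_j'|\le2\pi/Q$ for $j<r$ and $|Z_r-Z_r'|\le2\pi(r-1)/Q$, which gives (4).

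Fix $X$, and regard $H$ as a ridge sum on $\mathbb R^m$. We may assume that the conditional cost $\lambda_X$ is at most 1. Then some value $z_0\in\Sigma$ of $Z$ satisfies $E(\chi(z_0)-H(Az_0+\sigma\xi))^2\le1$. Lemma 1 applies at $v_0=Az_0$, with $M\le2$. We choose

$$N=\lceil12rm/\sigma^2\rceil+2r\le12r(1+m/\sigma^2).$$

By (2), $|Az-Az_0|^2\le4rm$ on $\Sigma$. Hence

$$|h(Az)-P(Az)|\le2e^{-r}\qquad\text{for all }z\in\Sigma.$$

Let $\kappa=kN2^{2-r}$, which we may assume to be at most 1. Lemma 2, applied to $P\circ A$, and the triangle inequality give

$$E\big(Y-h(AZ')\big)^2\ge\big(\sqrt{1-\kappa}-2e^{-r}\big)_+^2\ge1-\kappa-4e^{-r}.$$

The change of Gaussian measure used in Lemma 1 and the Cauchy–Schwarz inequality also give, for all $y$, $v$ and $v'$,

$$\big(y-h(v')\big)^2\le e^{|v-v'|^2/\sigma^2}\,E\big(y-H(v+\sigma\xi)\big)^2 .$$

With (2) and (4), this yields $E(Y-h(AZ'))^2\le e^\eta\lambda_X$. Therefore $\lambda_X\ge1-\kappa-4e^{-r}-\eta$. We conclude by averaging over $X$. ∎

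### 4.2 Matching Upper Bound

We combine $r$ copies of the product network of [7].

**Lemma 3.** *For each $r$, there are a constant $C_r$ and logistic networks $H_\delta$, $\delta>0$, with one hidden layer of $r2^r$ neurons, such that for all $z\in\mathbb C^r$*

$$|H_\delta(z)-\operatorname{Re}\chi(z)|\le C_r\,\delta\,|z|^{r+1}.$$

*Proof.* Choose $b$ with $T^{(r)}(b)\ne0$. As $T^{(r+1)}$ is bounded, Taylor's formula gives, for $x\in\mathbb R^r$,

$$\sum_{\epsilon\in\{-1,1\}^r}\epsilon_1\cdots\epsilon_r\,T\Big(b+\delta\sum_j\epsilon_jx_j\Big)=(2\delta)^rT^{(r)}(b)\,x_1\cdots x_r+O_r\big(\delta^{r+1}|x|^{r+1}\big).$$

We apply this to each of the $r$ products in the identity

$$\sum_{p=0}^{r-1}(-1)^p\prod_{j=1}^r\operatorname{Re}\big(e^{i\pi p/r}z_j\big)=r\,2^{1-r}\operatorname{Re}\chi(z).$$

To check the identity, expand the real parts. A term with $s$ unconjugated factors is multiplied by $\sum_pe^{2\pi ips/r}$, which vanishes unless $s=0$ or $s=r$. ∎

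Lemma 3 also explains why many shift problems are easy. The polyspectrum of order $r$ of a shape consists of the products of $r$ Fourier coefficients whose frequencies sum to zero. If two shapes differ in one such product, the lemma shows that $r2^r$ neurons approximate the labels uniformly on all exact shifts. The two sinusoids of [3] already differ at order 2.

**Theorem 2.** *Fix $\sigma>0$, and let $r\to\infty$ with $m/r^2\to\infty$. In both settings, there are logistic FMLP with one hidden layer of $r2^r$ neurons, based on the projection of subsection 3.3, whose cost tends to 0.*

*Proof.* We work conditionally on $\mathcal G$. Write $\widehat Z_j=Z_j(1+\zeta_j)$, so that $\chi(\widehat Z)=Y\prod_j(1+\zeta_j)$. Given $(X,Z)$, the vector $\zeta$ is centered Gaussian with covariance at most $\nu I$, by (3). Moreover $r\nu\to0$.

Both $E|\sum_j\zeta_j|^2$ and $E\sum_j|\zeta_j|^2$ are at most $2r\nu$. Taking logarithms shows that $\prod_j(1+\zeta_j)\to1$ in probability. From $|1+\zeta_j|^2\le\exp(2\operatorname{Re}\zeta_j+|\zeta_j|^2)$ and the Cauchy–Schwarz inequality, we get for large $r$

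$$E\prod_j|1+\zeta_j|^4\le e^{16r\nu}(1-8\nu)^{-r/2}.$$

The right hand side is bounded, so the convergence also holds in $L^2$.

Outside $\mathcal G$ we have $\chi(\widehat Z)=0$, and the probability of $\mathcal G$ tends to 1. Thus, without conditioning, $E|Y-\chi(\widehat Z)|^2\to0$. Finally, $\widehat Z$ has moments of all orders. By Lemma 3, we can choose $\delta$, for each $r$ and $m$, so that $E(H_\delta(\widehat Z)-\operatorname{Re}\chi(\widehat Z))^2\le1/r$. ∎

**Corollary 1.** *Fix $\sigma>0$ and $\varepsilon\in(0,1)$. Let $r\to\infty$ with $m/r^2\to\infty$ and $\log m=o(r)$. In the curve setting, assume $Q\ge m$. Let $k^*$ be the smallest size of a sampled network with cost at most $\varepsilon$. There is $c=c(\sigma,\varepsilon)>0$ such that, for large $r$,*

$$c\,\frac{2^r}{rm}\le k^*\le r\,2^r .$$

*In particular $k^*=2^{r+o(r)}$.*

*Proof.* We have $\eta\to0$, so Theorem 1 gives the first inequality. Theorem 2 gives the second. ∎

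### 4.3 Approximation without Noise

The universal approximation result of [3] concerns exact inputs in a compact set, where Lemma 1 is not available. We consider

$$K=\{u_z:\ |z_1|=\dots=|z_r|=1\}.$$

On $K$, the network (1) is a ridge sum of size $k$ in $z$. This remains true if the input is first projected on any truncated base.

**Theorem 3.** *Let $z_1,\dots,z_r$ be independent and uniform on the unit circle. Let $F$ be a real square integrable function of $\chi(z)$. Every ridge sum $H$ of size $k$ on $\mathbb C^r$ satisfies*

$$E(F-H)^2\ge\Big(1-5k(r+1)\,(2/3)^r\Big)\operatorname{Var}F .$$

In the cube setting, shifts act transitively on each level set of $\chi$. The theorem then covers *every* square integrable shift invariant functional on $K$.

*Proof.* Write $z_j=e^{i\theta_j}$ and $\mathbf 1=(1,\dots,1)$. We will bound $\operatorname{Var}(F-H)$ from below, so we may assume $EH=0$. Let $\widehat H(\alpha)$, $\alpha\in\mathbb Z^r$, be the Fourier coefficients of $H$ in $\theta$.

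Fix an integer $q\ge1$. For $a\in\{-1,0,1\}^r$, let $D_a$ be the operator which acts on the $j$-th variable as $(iq)^{-1}\partial_{\theta_j}$ if $a_j=0$, and as multiplication by $e^{ia_j\theta_j}$ otherwise. For $\rho>0$, define a matrix indexed by $a,b\in\{-1,0,1\}^r$:

$$B_{a,b}=\rho^{\sum_j(b_j-a_j)}\;\widehat{D_aH}(q\mathbf 1+b)=\rho^{\sum_j(b_j-a_j)}\;\widehat H(q\mathbf 1+b-a)\prod_{j:\,a_j=0}\Big(1+\frac{b_j}q\Big).$$

Its trace is $3^r\widehat H(q\mathbf 1)$.

We first bound the rank of $B$. A term of $H$ has the form $\varphi(\ell)$, with $\ell=\sum_j\operatorname{Re}(c_je^{i\theta_j})$. Suppose that $\varphi$ is smooth. As $D_a$ differentiates each variable at most once,

$$D_a\,\varphi(\ell)=\varphi^{(s)}(\ell)\prod_j\psi_j(\theta_j),$$

where $0\le s\le r$ and each $\psi_j$ lies in the span of $e^{i\theta_j}$ and $e^{-i\theta_j}$. These $3^r$ functions span a space of dimension at most $(r+1)2^r$. The powers of $\rho$ only rescale rows and columns, so

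$$\operatorname{rank}B\le k(r+1)2^r.$$

A general profile is a limit of smooth ones in $L^1$ of the law of $\ell$. The entries of $B$ converge, so the rank bound persists.

We now bound the norm of $B$. Grouping the entries according to $e=b-a$ gives

$$\|B\|_F^2=\sum_{e\in\{-2,\dots,2\}^r}|\widehat H(q\mathbf 1+e)|^2\prod_jW(e_j),$$

where

$$W(0)=3,\qquad W(\pm1)=\rho^{\pm2}\big(1+(1\pm1/q)^2\big),\qquad W(\pm2)=\rho^{\pm4}.$$

For $q=1$, take $\rho^2=3/5$. Then $W(1)=3$, $W(-1)=5/3$ and $W(\pm2)\le25/9$. For $q\ge2$, take $\rho^2=3/4$. Then $W(1)\le39/16$, $W(-1)\le8/3$ and $W(\pm2)\le16/9$. In both cases $W\le3$.

The inequality $|\operatorname{tr}B|^2\le\operatorname{rank}(B)\,\|B\|_F^2$ now gives

$$|\widehat H(q\mathbf 1)|^2\le k(r+1)\,(2/3)^r\sum_{\|\alpha-q\mathbf 1\|_\infty\le2}|\widehat H(\alpha)|^2 .$$

As $H$ is real, the same holds for $q\le-1$. Each $\alpha$ appears for at most five values of $q$. With $\kappa=5k(r+1)(2/3)^r$, we obtain

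$$\sum_{q\ne0}|\widehat H(q\mathbf 1)|^2\le\kappa\operatorname{Var}H .$$

The Fourier coefficients of $F$ are supported by the multiples of $\mathbf 1$. Hence $\operatorname{Cov}(F,H)^2\le\kappa\operatorname{Var}F\operatorname{Var}H$, and

$$\operatorname{Var}(F-H)\ge\operatorname{Var}F-2\sqrt{\kappa\operatorname{Var}F\operatorname{Var}H}+\operatorname{Var}H\ge(1-\kappa)\operatorname{Var}F.\qquad∎$$

For instance, $F=\operatorname{Re}\chi$ has variance $1/2$. Approximating it uniformly on $K$ with precision $1/2$ takes at least $(3/2)^r/(10(r+1))$ neurons, whatever the truncated bases. By Lemma 3, $r2^r$ neurons reach any precision.

## 5 Effect of a Second Hidden Layer

The model of [3] allows numerical layers after the functional one. One such layer removes the exponential cost in the problem of section 3. As in [4,5], we write the target as a function of a sum of simple terms.

**Theorem 4.** *Under the hypotheses of Theorem 2, there are logistic FMLP with two hidden layers and $O(r^9)$ neurons, based on the same projection, whose cost tends to 0.*

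*Proof.* Let
$$\Omega=\{\zeta\in\mathbb C:\ 1/2\le|\zeta|\le2,\ |\arg\zeta|\le\pi-r^{-2}\}.$$
Adding the same $a$ to $d$ and to all the $X_t$ preserves their law, the values $V$ and the event $\mathcal G$. It multiplies $\widehat Z_j$ by $e^{-2\pi i\,\omega_j\cdot a}$. So $\arg\widehat Z_j$ is uniform given $\mathcal G$. By a union bound and the proof of Theorem 2, all the $\widehat Z_j$ lie in $\Omega$ with probability tending to 1. The same proof shows that $\cos(\sum_j\arg\widehat Z_j)-Y\to0$ in probability.

The function $\arg$ is $O(r^2)$-Lipschitz on $\Omega$, and it extends to $[-2,2]^2$ with the same constant. By Jackson's theorem, a $\Lambda$-Lipschitz function on this square is within $O(\Lambda/N)$ of a polynomial of degree at most $N$ in each variable. Thus $N=O(r^4)$ gives precision $r^{-2}$.

Choose $b$ at which no derivative of $T$ vanishes. Finite differences in $p$ and $q$ show that every such polynomial is a uniform limit on the square, as $\delta\to0$, of combinations of the $(N+1)^2$ neurons
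$$T\big(b+\delta(p\operatorname{Re}\zeta+q\operatorname{Im}\zeta)\big),\qquad0\le p,q\le N.$$
A combination $s$ of $O(r^9)$ functional neurons is therefore within $2/r$ of $\sum_j\arg\widehat Z_j$ whenever all the $\widehat Z_j$ lie in $\Omega$.

Take a grid $t_0<\dots<t_J$ of step $1/r$ covering $[-\pi r-1,\pi r+1]$, with $J=O(r^2)$. The second hidden layer and the output compute

$$\cos t_0+\sum_{j=1}^J(\cos t_j-\cos t_{j-1})\,T\big(\beta(s-t_j)\big).$$

This is a convex combination of the $\cos t_j$, so it always lies in $[-1,1]$. For large $\beta$, it is within $3/r$ of $\cos s$ on the interval. Its difference with $Y$ is bounded and tends to 0 in probability, so the cost tends to 0. ∎

## 6 Conclusion

We have shown that the experiment of [3], run on two sums of $r$ sinusoids, can require $2^{r+o(r)}$ neurons in a single hidden layer, for fixed noise and a number of points between $r^2$ and $2^{o(r)}$ as in Corollary 1. For functions of $D$ variables, this is $2^{D+o(D)}$. The projection based approach attains the exponent with $2D+2$ base functions, so the direct approach cannot improve it on this problem. A second hidden layer reduces the size to a polynomial.

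These results have three limits. They concern the quadratic cost of a linear output, and they do not bound the recognition rate obtained by thresholding that output. Theorem 1 gives nothing when $m/\sigma^2$ is of order $2^r$, so the case of exactly two noiseless shapes remains open. Finally, for noiseless inputs in $K$, we only place the base of the exponential between $3/2$ and $2$.

## References

1. Afonso S. Bandeira, Jonathan Niles-Weed, and Philippe Rigollet. Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning*, 2(1):25–75, 2019.
2. Albert Cohen and Giovanni Migliorati. Optimal weighted least-squares methods. *SMAI Journal of Computational Mathematics*, 3:181–203, 2017.
3. Brieuc Conan-Guez and Fabrice Rossi. Multi-layer perceptrons for functional data analysis: a projection based approach. In *ICANN 2002*, LNCS 2415, pages 667–672, 2002.
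4. Amit Daniely. Depth separation for neural networks. In *COLT*, 2017.
5. Ronen Eldan and Ohad Shamir. The power of depth for feedforward neural networks. In *COLT*, 2016.
6. Neeraj Kayal. An exponential lower bound for the sum of powers of bounded degree polynomials. ECCC Report TR12-081, 2012.
7. Henry W. Lin, Max Tegmark, and David Rolnick. Why does deep and cheap learning work so well? *Journal of Statistical Physics*, 168:1223–1247, 2017.
8. Vladimir Ya. Lin and Allan Pinkus. Fundamentality of ridge functions. *Journal of Approximation Theory*, 75(3):295–311, 1993.
9. Vitaly E. Maiorov. On best approximation by ridge functions. *Journal of Approximation Theory*, 99(1):68–94, 1999.
10. James Martens, Arkadev Chattopadhyay, Toniann Pitassi, and Richard Zemel. On the representational efficiency of restricted Boltzmann machines. In *NIPS*, 2013.
11. Fabrice Rossi and Brieuc Conan-Guez. Functional multi-layer perceptron: a non-linear tool for functional data analysis. *Neural Networks*, 18(1):45–60, 2005.
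12. Fabrice Rossi and Brieuc Conan-Guez. Theoretical properties of projection based multilayer perceptrons with functional inputs. *Neural Processing Letters*, 23(1):55–70, 2006.
13. Itay Safran, Daniel Reichman, and Paul Valiant. Depth separations in neural networks: separating the dimension from the accuracy. arXiv:2402.07248, 2024.
14. Luca Venturi, Samy Jelassi, Tristan Ozuch, and Joan Bruna. Depth separation beyond radial functions. arXiv:2102.01621, 2021.
15. Aaron Zweig and Joan Bruna. Exponential separations in symmetric neural networks. In *NeurIPS*, 2022.
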